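# Forward versus Backward Steps in Federated Learning: The Minimax Rates of FedAvg and FedProx

Claude

*Autonomous unpublished manuscript*

## Abstract

FedAvg and FedProx differ only by a proximal term in the local objective, and either can be paired with a server-side optimizer. We determine what that term is worth. Consider $R$ communication rounds with convex $L$-smooth users, gradient dissimilarity $\zeta$, and a solution at distance $D$. We show that the best error achievable with FedAvg users is $\min\{LD^2/R^2,\ \zeta D/\sqrt R\}$, up to a factor $R^{o(1)}$. The lower bound allows any deterministic server that chooses step sizes adaptively, requests arbitrarily many local steps, and observes the whole averaged trajectory. Under user sampling it also covers randomized servers that observe individual trajectories. With FedProx users the best error is $\min\{LD^2/R^2,\ \zeta D/R\}$, up to constants. The proximal term can therefore reduce the number of rounds to nearly its square root, and no such server recovers this saving from plain local gradient steps.

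## 1 Introduction

Training data and computing power are often spread over many devices that can communicate only occasionally. Federated learning (FL) addresses this setting by letting users work locally between rounds of averaging. Since FedAvg [1], research has modified both the local computation, as in FedProx [2] and FedSplit [3], and the server, which may now run momentum or adaptive methods [4, 5, 6].

Malekmohammadi, Shaloudegi, Hu and Yu [7] organize these algorithms through operator splitting: FedAvg takes forward steps on each user function, while FedProx takes a backward step. They stress that conclusions drawn for a fixed step size can fail when it varies. They also propose accelerating all of these algorithms at the server, and leave the theory of that acceleration open. Their work suggests the following question.

> Once step sizes and server-side acceleration are chosen optimally, does it matter whether users step forward or backward?

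We show that it does. With FedAvg users, one essentially cannot beat the better of two baselines: Nesterov's method with no local steps, and plain FedAvg with no acceleration. With FedProx users, the benefits of local work and acceleration combine. For Lipschitz convex losses, the resulting round complexities are $\epsilon^{-2+o(1)}$ and $\epsilon^{-1}$.

The closest earlier lower bounds are of two kinds. Some concern FedAvg with a fixed step size and plain averaging [8, 9, 10, 11]. Others hold for broad classes of distributed algorithms [8, 10, 12], and so do not distinguish forward from backward steps. The trade-off between speed and bias of local updates is studied in [13, 14]. Khaled et al. [6] prove accelerated rates for a Nesterov server when users are identically distributed. Charles and Rush [15] show that the FedAvg update need not be a gradient field. This alone cannot answer our question, because a server can shrink the step size until it sees exact gradients. Our main contribution is a single convex function that is hard at every step size and every number of local steps.

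Section 2 fixes the model. Section 3 gives the rates, and Section 4 compares them and treats sampling. Section 5 lists open questions. Proofs are in Appendix A.

## 2 Background

There are $m$ users with functions $f_i:\mathbb R^d\to\mathbb R$, and the goal is to minimize $f=\frac1m\sum_i f_i$. For $L,\zeta,D>0$, let $\mathcal P(L,\zeta,D)$ be the class of problems in which each $f_i$ is convex with $L$-Lipschitz gradient, $f$ has a minimizer $w^*$ with $\|w^*\|\le D$, and

$$\frac1m\sum_i\|\nabla f_i(w)-\nabla f(w)\|^2\le\zeta^2\qquad\text{for all }w.$$

The *error* of a point $w$ is $f(w)-f(w^*)$. The Moreau envelope is $\mathsf M^\eta_f(w)=\min_z \{f(z)+\frac1{2\eta}\|z-w\|^2\}$, and the proximal map $\mathsf P^\eta_f(w)$ is the minimizer. Recall that $\nabla\mathsf M_f^\eta=(\mathrm{id}-\mathsf P_f^\eta)/\eta$.

We consider two kinds of communication round.

- **Forward round (FedAvg).** The server broadcasts a point $w$, an integer $k\ge1$, and step sizes $\eta_0,\dots,\eta_{k-1}$ with $0<\eta_r\le\eta_0$. User $i$ computes $z_0^i=w$ and $z^i_{r+1}=z^i_r-\eta_r\nabla f_i(z^i_r)$. The server receives $\frac1m\sum_i z_r^i$ for every $r\le k$.
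- **Backward round (FedProx).** The server broadcasts $w$ and $\eta>0$, and receives $\frac1m\sum_i\mathsf P^\eta_{f_i}(w)$.

Constant and decaying local schedules are both allowed, and neither $k$ nor $\eta_0$ is bounded. A *server* is any rule that maps past replies to the next broadcast and, after $R$ rounds, to an output. Its memory and computation are unrestricted, and its broadcasts need not lie in the span of past replies. This includes momentum, Adam, cutting planes, and Anderson acceleration with any memory size.

We use Nesterov's method in the following form [16, 17]. If $\phi$ is convex and $\beta$-smooth, then $n\ge1$ gradient evaluations produce a point $w$ with

$$\phi(w)\le\phi(v)+\frac{2\beta\|v\|^2}{(n+1)^2}\qquad\text{for all }v.\tag{1}$$

## 3 FL as black-box optimization

### 3.1 FedAvg as a forward oracle

We begin with the two baselines.

**Theorem 1.** *On $\mathcal P(L,\zeta,D)$, $R$ forward rounds suffice for error $\min\{2LD^2/R^2,\ \zeta D/\sqrt R\}$.*

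Our main result is that they are essentially optimal. For a sufficiently large absolute constant $C$, put

$$\rho(R)=\exp\big(-C\sqrt{\log R}\,\log\log R\big)=R^{-o(1)}.$$

**Theorem 2.** *There is $d(R)=R^{1+o(1)}$ such that the following holds for all $R\ge3$, $d\ge d(R)$ and $L,\zeta,D>0$. For every deterministic server using $R$ forward rounds, some two-user problem in $\mathcal P(L,\zeta,D)$ forces error at least*

$$\rho(R)\cdot\min\Big\{\frac{LD^2}{R^2},\ \frac{\zeta D}{\sqrt R}\Big\}.\tag{2}$$

*Both user functions can be taken $\zeta$-Lipschitz.*

We describe the idea informally. The classical hard function $\max_j(-x_j-Aj)$ reveals one new coordinate per gradient query [18, 19]. A long local run would reveal all of them. To prevent this, we add private coordinates on which the two users move in opposite directions. One is a clock that measures the progress of the local run. The others record which affine pieces have been used. As the clock advances, the record is read back as a penalty on pieces of larger index.

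The obstacle is convexity. Inner products of gradients form a positive semidefinite kernel, so writing the record also penalizes the piece in use, which tends to expose new pieces. We overcome this with two time scales. A rapidly rotating part of the record turns that penalty into one that never favors an unseen index, up to a small error. A weak, slowly varying part then keeps every unseen index strictly below the maximum.

### 3.2 FedProx as a backward oracle

A backward round returns an exact gradient of $\frac1m\sum_i\mathsf M^\eta_{f_i}$, however large $\eta$ is [7, 20]. It can therefore be accelerated.

**Theorem 3.** *On $\mathcal P(L,\zeta,D)$, $R\ge2$ backward rounds suffice for error $\min\{3LD^2/R^2,\ 2\zeta D/R\}$. If $d\ge2R+2$, every deterministic server has worst-case error at least $\frac1{16}\min\{LD^2/(R+1)^2,\ \zeta D/(R+1)\}$. The lower bound holds even if the server sends different points to different users and sees their individual replies.*

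This theorem uses known techniques and is included for the comparison. Its upper bound adapts Yu's analysis of the proximal average [20], and its lower bound adapts the split chain of Arjevani and Shamir [12]. The last sentence covers FedSplit and the other proximal schemes in [7], so none of them improves on accelerated FedProx over this class.

## 4 Comparison, sampling and scope

**Comparison.** Table 1 states the results as round complexities. The methods differ when $\zeta\ll LD/R$, which is exactly when proximal local work improves on accelerated gradient descent. The gap in error reaches $R^{1/2-o(1)}$ once $\zeta\le LD/R^{3/2}$. In particular, the full gap holds for Lipschitz losses with no bound on smoothness. Local gradient descent computes a proximal step to any accuracy, so the gap is due solely to the proximal term.

| Users | Rounds needed for error $\epsilon$ | Optimal server |
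|---|---|---|
| FedAvg | $\min\{\sqrt{LD^2/\epsilon},\ (\zeta D/\epsilon)^2\}^{1-o(1)}$ | Nesterov with $k=1$, or plain averaging |
| FedProx | $\min\{\sqrt{LD^2/\epsilon},\ \zeta D/\epsilon\}$ | Nesterov |

*Table 1: Minimax round complexity, up to constants. The $o(1)$ vanishes as the displayed minimum grows.*

**Sampling.** In a *sampled* round, $S$ users are drawn uniformly at random after the broadcast. Only they compute, and the server sees their identities and all their individual iterates. Here the lower bound needs neither determinism nor aggregation.

**Theorem 4.** *For all $R\ge3$ and $S,\Lambda\ge1$, there are $m$ and $d$, polynomial in $R,S,\Lambda$, with the following property. For all $L,\zeta,D>0$, there is a distribution over $m$-user problems in $\mathcal P(L,\zeta,D)$ on which every randomized server using $R$ sampled forward rounds, with broadcasts and output of norm at most $\Lambda D$, has error at least (2) with probability at least $1/2$.*

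*The upper bounds of Theorems 1 and 3 hold for sampled rounds in expectation, up to a factor $3$, once $S$ and $\Lambda$ are large enough in terms of $L,\zeta,D,R$ alone.*

**Scope.** The lower bounds concern plain local gradient steps from a common starting point. They do not cover control variates, local momentum or personalized starting points. We have not optimized $C$, and the separation is asymptotic.

## 5 Conclusions

We have determined the minimax rates of FedAvg and FedProx when the server and the step sizes are free to adapt. Backward steps can save a nearly quadratic amount of communication over any number of forward steps. It remains open whether $\rho(R)$ can be replaced by a constant, and whether local momentum or increasing local step sizes can substitute for the proximal term. Randomized servers with exact averages and full participation are also not covered.

## Appendix A: Proofs

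We start with two elementary facts. Let $z_1,\dots,z_m$ have mean $\bar z$. By convexity,

$$\frac1m\sum_if_i(z_i)\ge f(\bar z)+\frac1m\sum_i\langle\nabla f_i(\bar z)-\nabla f(\bar z),z_i-\bar z\rangle.$$

Young's inequality then gives, for every $\tau>0$,

$$\frac1m\sum_i\Big[f_i(z_i)+\frac{\|z_i-\bar z\|^2}{2\tau}\Big]\ge f(\bar z)-\frac{\tau\zeta^2}2.\tag{3}$$

Next, suppose a family of problems has $G_0$-Lipschitz, $L_0$-smooth convex users, has minimizers of norm $D_0$, and forces error $\Delta$. Replacing $f_i(w)$ by $\kappa f_i(D_0w/D)$ only rescales points and step sizes. Choosing $\kappa$ as the minimum below gives $\zeta$-Lipschitz problems in $\mathcal P(L,\zeta,D)$ that force error

$$\Delta\cdot\min\Big\{\frac{LD^2}{L_0D_0^2},\ \frac{\zeta D}{G_0D_0}\Big\}.\tag{4}$$

### A.1 Proof of Theorem 1

A round with $k=1$ reveals $\nabla f(w)$, so (1) gives the first bound.

For the second, run plain FedAvg from $0$ with $\tau=D/(\zeta\sqrt R)$, $k=\lceil L\tau\rceil$ and $\eta=\tau/k\le1/L$. The standard gradient descent inequality, valid for any comparator, gives

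$$f_i(z_k^i)-f_i(w^*)\le\frac{\|w-w^*\|^2-\|z^i_k-w^*\|^2}{2\tau}.$$

Average over $i$, split the last square into mean and variance, and apply (3). The next model $\bar z$ satisfies

$$f(\bar z)-f(w^*)\le\frac{\|w-w^*\|^2-\|\bar z-w^*\|^2}{2\tau}+\frac{\tau\zeta^2}2.$$

Telescoping shows that the mean of the $R$ models has error at most $D^2/(2\tau R)+\tau\zeta^2/2=\zeta D/\sqrt R$. ∎

### A.2 The kernel

Let $q$ be an integer exceeding a large absolute constant. Logarithms are natural. Set

$$N=2^q,\qquad \ell=\log N,\qquad\gamma=\frac{\log q}{\sqrt q},\qquad Q=e^{\gamma q},\qquad\delta=q^{-5},\qquad\mu=\frac1{1+q^2},$$

$$\omega=Q^{-4},\qquad\nu=Q^8,\qquad h=Q^{-20},\qquad\Gamma=Q^{38},\qquad A=Q^{120},\qquad B=Q^{63}.$$

The notation $\tilde O(\cdot)$ hides a factor bounded by a fixed polynomial in $q$. Note that $N^\gamma\le Q$, while $Q^\gamma=e^{(\log q)^2}$ outgrows every such polynomial.

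We use the binary tree factorization of the triangular matrix, familiar from [21]. Number the leaves of a complete binary tree $1,\dots,N$ from left to right, and give leaves height $0$. Let $v_j\in\mathbb R^{2N-1}$ indicate the nodes on the path from the root to leaf $j$, so $\|v_j\|^2=q+1$. For an internal node $o$, let $e_{o-}$ and $e_{o+}$ be the basis vectors of its left and right children. Define

$$\Sigma=\sum_oe_{o+}e_{o-}^\top,\qquad H=I+\sum_o\mathrm{ht}(o)\big(e_{o+}e_{o-}^\top-e_{o-}e_{o+}^\top\big),\qquad W=H^{-1}.$$

If $\mathrm{ht}(i,j)$ is the height of the lowest common ancestor, then $v_i^\top v_j=q+1-\mathrm{ht}(i,j)$. Hence

$$v_i^\top\Sigma v_j=\mathbf 1[i>j],\qquad v_i^\top Hv_j=q+1-2\,\mathrm{ht}(i,j)\,\mathbf 1[i<j].\tag{5}$$

We have $\|\Sigma\|=1$, and $H-I$ is skew-symmetric with norm $q$. Therefore $\|W\|\le1$ and $\langle y,Wy\rangle=\|Wy\|^2\ge\mu\|y\|^2$. In particular, $\|e^{-uW}\|\le e^{-\mu u}$ for $u\ge0$.

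For $\sigma\ge0$, put

$$\Phi(\sigma)=\nu e^{-\nu\sigma W}+\delta\sigma\Sigma,\qquad\Phi(-\sigma)=\Phi(\sigma)^\top.$$

Let $\mathcal T=\{0,h,2h,\dots\}\cap[0,\ell]$. The first term of $\Phi$ is a positive semidefinite kernel, as in the dilation theory of contraction semigroups [22]. The next lemma shows that it leaves room for the other terms we need.

**Lemma 5.** *There are matrices $E_\sigma$ $(\sigma\in\mathcal T)$ and $E_\diamond$, each with $(2N-1)(|\mathcal T|+1)$ rows, such that*

$$E_\sigma^\top E_{\sigma'}=\Phi(\sigma-\sigma'),\qquad E_\sigma^\top E_\diamond=e^{-\gamma\sigma}\Sigma,\qquad E_\diamond^\top E_\diamond=4q^4I.$$

*Proof.* It suffices to show that the prescribed symmetric block matrix is positive semidefinite. Evaluate its quadratic form at vectors $\xi_\sigma,\xi_\diamond$. For $u\ge0$, define

$$y(u)=\sum_{\sigma\le u}\nu e^{-\nu(u-\sigma)W}\xi_\sigma,\qquad \Xi(u)=\sum_{\sigma\le u}\xi_\sigma,\qquad X=\|\Xi\|_{L^2[0,\ell+1]}.$$

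Let $P$ be the contribution of the exponential term of $\Phi$. The jumps of $\|y\|^2$, including the one at $0$, sum to $\nu P$. Between jumps its derivative is $-2\nu\langle y,Wy\rangle$, and it vanishes at infinity. Thus

$$P=2\int_0^\infty\langle y,Wy\rangle\ge2\mu\|y\|_{L^2}^2.$$

Since $\Xi(u)=y(u)/\nu+W\int_0^uy$, we have $X\le(\ell+2)\|y\|_{L^2}$. For large $q$, it follows that $P\ge2q^{-4}X^2$.

The function $\Xi$ is constant on $[\ell,\ell+1]$, so $\|\Xi(\ell)\|\le X$. The linear term of $\Phi$ contributes

$$2\delta\int_0^\ell(\Xi(\ell)-\Xi(u))^\top\Sigma\,\Xi(u)\,du\ \ge\ -2\delta(\sqrt\ell+1)X^2\ \ge\ -q^{-4}X^2.$$

Finally, $\sum_\sigma e^{-\gamma\sigma}\xi_\sigma=e^{-\gamma\ell}\Xi(\ell)+\gamma\int_0^\ell e^{-\gamma u}\Xi(u)\,du$ has norm at most $2X$. The whole form is therefore at least

$$q^{-4}X^2-4X\|\xi_\diamond\|+4q^4\|\xi_\diamond\|^2\ge0.\qquad∎$$

### A.3 The hard function

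Let $a(t)=Q^2t^\gamma$, so that $Q^2\le a(t)\le Q^3$ on $[1,N]$. Define

$$b_{\sigma j}=a(e^\sigma)E_\sigma v_j,\qquad b_{\diamond j}=\Gamma Q^{-2}E_\diamond v_j.$$

Lemma 5 gives

$$\langle b_{\sigma i},b_{\diamond j}\rangle=\Gamma\,\mathbf 1[i>j],\qquad1+\|b_{\sigma j}\|^2\le Q^{15},\qquad1+\|b_{\diamond j}\|^2\le Q^{73}.\tag{6}$$

The variable is $z=(x,y,s)$, where $x\in\mathbb R^N$, $y$ lies in the space of the vectors $b$, and $s\in\mathbb R$. We call $t=s/B$ the *clock*. Let $F$ be the maximum of the following affine *pieces*, over $1\le j\le N$ and $\sigma\in\mathcal T$:

$$\begin{aligned}
\text{start:}\quad&g_{\diamond j}=-x_j-Aj-\langle b_{\diamond j},y\rangle-B^2t+(B^2/h)(2-t),\\
\text{main:}\quad&g_{\sigma j}=-x_j-Aj-\langle b_{\sigma j},y\rangle-B^2t+A(\sigma t-e^\sigma),\\
\text{exit:}\quad&g_\infty=-B^2t+A\big((\ell+2)t-2N\big).
\end{aligned}$$

We call $j$ the *index* of a start or main piece. Every piece is $G$-Lipschitz in $z$, where $G=Q^{84}$.

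A *run* from $x^0$ is a sequence

$$z_0=(x^0,0,0),\qquad z_{r+1}=z_r-\eta_r\sum_g\pi_r(g)\nabla g,\qquad0<\eta_r\le\eta_0,$$

where $\pi_r$ is a probability distribution on pieces satisfying $g(z_r)\ge F(z_r)-1$. A piece is *used* at step $r$ if $\pi_r(g)>0$.

**Proposition 6.** *Let $1\le n\le N$, and suppose $x^0_j=0$ for all $j\ge n$. Along every run from $x^0$, each piece $g$ of index greater than $n$ satisfies $g(z_r)\le F(z_r)-2$ for all $r$.*

Fix such a run, with clock values $t_r$. Call indices $j\le n$ *visible* and the others *hidden*.

Per unit of step size, a start piece advances the clock by $1+1/h$, and any other piece advances it by an amount in $[1-\omega,1]$. Hence $\sum_{k<r}\eta_k\le2t_r$. By (6), for any start or main piece,

$$-x_j-\langle b,y\rangle\ \text{ changes by at most }Q^{73}\eta_k\text{ at step }k,\text{ and by at most }2Q^{73}t_r\text{ before step }r.\tag{7}$$

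**Lemma 7.** *The following hold along the run.*

*(a) Step $0$ uses only start pieces. Hence $t_1=(1+1/h)\eta_0$, and $\eta_r\le ht_r$ for $r\ge1$.*

*(b) If $t_r\le1$, then $g_{\sigma j}(z_r)<g_{\diamond j}(z_r)-3$. If $t_r\ge3$, then $g_{\diamond j}(z_r)<g_{0j}(z_r)-3$.*

*(c) If $1\le t_r\le N$ and $|\sigma-\log t_r|>2h$, then $g_{\sigma j}(z_r)<F(z_r)-3$.*

*(d) For every piece $g$, the difference $g_\infty(z_r)-g(z_r)$ is nondecreasing in $r$. It is at least $2$ if $g$ is hidden and $t_r\ge N$.*

*Proof.* By (7), two pieces with the same index differ by their clock terms, up to an error $4Q^{73}t_r$.

For (b), the clock terms differ by at least $B^2/h$ in the first case and by at least $B^2t_r/(3h)-A$ in the second. Both dominate this error.

For (a), use (b) and $g_{\diamond n}(z_0)\ge-AN>g_\infty(z_0)+1$.

For (c), write $\sigma t-e^\sigma=t\log t-t-t\varphi(\sigma-\log t)$, where $\varphi(u)=e^u-1-u$. Some grid point lies within $h$ of $\log t_r$, and there $\varphi\le0.6h^2$. Outside $[-2h,2h]$ we have $\varphi\ge1.6h^2$. The clock terms thus differ by at least $Ah^2t_r=Q^{80}t_r$.

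For (d), the coefficient of $t$ in $g_\infty-g$ is at least $2A$ when $g\ne g_\infty$. Each step advances $t$ by at least $\eta_r/2$, so (7) gives monotonicity. If $t_r\ge N$, then $e^\sigma+(\ell-\sigma)t_r\ge N$. A hidden main piece therefore lies below $g_\infty$ by at least $A(2t_r-N)-2Q^{73}t_r\ge2$. Part (b) handles hidden start pieces. ∎

### A.4 Proof of Proposition 6

It suffices to prove the following claim.

> If $t_r\le N$, and no hidden piece or exit piece was used before step $r$, then every hidden piece is at most $F(z_r)-3$ at $z_r$.

To see this, induct on $r$, so that no hidden piece was used earlier. If $t_r>N$, apply Lemma 7(d). Otherwise, if the exit piece was first used at a step $k<r$, the claim at $k$ puts it at least $2$ above every hidden piece, and Lemma 7(d) preserves that gap. In the remaining case the claim applies at $r$.

We now prove the claim. Fix a hidden index $i$ and write $t=t_r$.

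**Case 1: $t\le Q^{40}$.** Replacing the index $i$ by $n$ raises a piece by at least $A-4Q^{113}\ge3$, by (7).

In the other cases, Lemma 7(b) lets us consider only main pieces $g_{\sigma i}$.

**Case 2: $Q^{40}<t\le Q^2t_1$.** Let $j$ be the smallest index used at step $0$. Then $g_{\sigma j}-g_{\sigma i}\ge-1$ at $z_0$. By (6), the change in $y$ at step $0$ increases this difference by $\Gamma\eta_0$. Changes in $y$ from later start pieces cannot decrease it, because their indices are visible. All other changes decrease it by at most $4Q^{15}t$ in total. Since $t\le2Q^{22}\eta_0$, the difference at $z_r$ is at least

$$-1+Q^{16}t/2-4Q^{15}t\ge3.$$

**Case 3: $t>\max\{Q^{40},Q^2t_1\}$.** We proceed in three steps.

*Step 1: Reduction to scores.* For $k<r$, put $\bar v_k=\sum_{\sigma\in\mathcal T}\sum_j\pi_k(g_{\sigma j})v_j$. This vector vanishes if $t_k\le1$, and is a convex combination of visible $v_j$ if $t_k\ge3$.

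For $k\ge1$, Lemma 7 gives $t_{k+1}\le3t_k$, and it gives $t_{k+1}\le(1+h)t_k$ once $t_k\ge3$. Consequently,

$$\text{if }k<r\text{ and }t_{k+1}>\max\{9,t_1\},\text{ then step }k\text{ uses only main pieces and }t_{k+1}\le(1+h)t_k.\tag{8}$$

Collect the initial values and the effect of the start pieces on $y$ in

$$c_j=-x^0_j-Aj-\Gamma\sum_{k:\,t_k<3}\eta_k\sum_{j'<j}\pi_k(g_{\diamond j'}).$$

For $k\le r$ with $t_k\ge3$, define the fast and slow parts of the record by

$$Y_k=\sum_l\eta_l\,a(t_l)\,\nu e^{-\nu\log(t_k/t_l)W}\bar v_l,\qquad Z_k=\delta\sum_l\eta_l\,a(t_l)\log(t_k/t_l)\,\Sigma\bar v_l,$$

where the sums range over $l<k$ with $t_l>1$. Define the *score*

$$\psi_j(k)=c_j-a(t_k)\,v_j^\top(Y_k+Z_k).$$

Since $\eta_l\le2(t_{l+1}-t_l)$,

$$\sum_l\eta_l\nu(t_l/t_k)^{\nu\mu}\le2\nu\int_0^{t_k}(u/t_k)^{\nu\mu}du\le2t_k/\mu.$$

Together with $\log(t_k/t_l)\le\ell$, this gives

$$\|Y_k\|+\|Z_k\|=\tilde O\big(t_ka(t_k)\big).\tag{9}$$

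The map $(\sigma,\sigma')\mapsto a(e^\sigma)a(e^{\sigma'})\Phi(\sigma-\sigma')$ is $\tilde O(\nu^2a(t_k)^2)$-Lipschitz on $[0,\log t_k+2h]^2$. By Lemma 7(c), each main piece used at step $l$ has $|\sigma'-\log t_l|\le2h$. Also $\nu^2h=\omega$, and $x_j$ has moved by at most $2t_k\le2\omega t_ka(t_k)^2$. Hence, whenever $|\sigma-\log t_k|\le2h$,

$$g_{\sigma j}(z_k)-g_{\sigma j'}(z_k)=\psi_j(k)-\psi_{j'}(k)+\tilde O\big(\omega t_ka(t_k)^2\big).\tag{10}$$

In particular, if index $j$ is used at a step $k<r$ with $t_k\ge3$, then

$$\psi_j(k)\ge\max_{j'}\psi_{j'}(k)-\tilde O\big(\omega t_ka(t_k)^2\big).\tag{11}$$

Put $V=t\,a(t)^2$. By (10) and Lemma 7(c), it remains to find an index $j$ with

$$\psi_j(r)-\psi_i(r)\ge Q^{-2}V.\tag{12}$$

*Step 2: The fast part barely favors hidden indices.* We show that, for every $j$,

$$a(t)(v_i-v_j)^\top Y_r\ge-\tilde O(Q^{-2})V.\tag{13}$$

Let $k_0$ be the first step with $t_{k_0}\ge te^{-\omega}$. For $k_0\le k\le r$, set $\hat y_k=Y_k/(t\,a(t))$. For $k_0\le k<r$, set $\alpha_k=\nu\log(t_{k+1}/t_k)$. By (8),

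$$\alpha_k\le\nu h\le\omega,\qquad\sum_{k=k_0}^{r-1}\alpha_k\ge\nu(\omega-h)\ge\frac1{2\omega}.$$

We have $Y_{k+1}=e^{-\alpha_kW}\big(Y_k+\nu\eta_ka(t_k)\bar v_k\big)$ and $\nu\eta_ka(t_k)/(t\,a(t))=\alpha_k(1+O(\omega))$. Using (9),

$$\hat y_{k+1}=\hat y_k+\alpha_k\big(\bar v_k-W\hat y_k+\tilde O(\omega)\big).\tag{14}$$

On this window, $a(t_k)Z_k=a(t)Z_r+\tilde O(\omega V)$. Set $\hat c_j=(c_j-a(t)v_j^\top Z_r)/V$. By (11), each index used at step $k$ maximizes $\hat c_j-v_j^\top\hat y_k$ up to $\tilde O(\omega)$.

For a probability vector $p$ on the visible indices, write $\bar v=\sum_jp_jv_j$. By Kakutani's fixed point theorem, we can choose $p$ supported on the visible maximizers of $\hat c_j-v_j^\top H\bar v$. Put $e_k=\hat y_k-H\bar v$, so $\|e_k\|=\tilde O(1)$. If $p^k$ is the distribution of indices used at step $k$, the two optimality conditions give

$$\langle p^k-p,\hat c\rangle-\langle\bar v_k-\bar v,\hat y_k\rangle\ge-\tilde O(\omega),\qquad\langle p-p^k,\hat c\rangle-\langle\bar v-\bar v_k,H\bar v\rangle\ge0.$$

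Adding them yields $\langle\bar v_k-\bar v,e_k\rangle\le\tilde O(\omega)$. Since $\bar v_k-W\hat y_k=\bar v_k-\bar v-We_k$ and $\alpha_k\le\omega$, equation (14) implies

$$\|e_{k+1}\|^2\le(1-2\mu\alpha_k)\|e_k\|^2+\alpha_k\tilde O(\omega).$$

Iterating gives $\|e_r\|^2\le e^{-\mu/\omega}\tilde O(1)+\tilde O(\omega/\mu)=\tilde O(\omega)$.

The hidden index $i$ exceeds every index in the support of $p$. By (5), $v_i^\top H\bar v=q+1\ge v_j^\top H\bar v$. Since $\sqrt\omega=Q^{-2}$, this proves (13).

*Step 3: The slow part gives a strict margin.* Let $\tau=t/Q$, and let $K$ be the set of steps with $\tau/2\le t_k\le\tau$. By (8), these steps use only main pieces, and

$$\sum_{k\in K}\eta_k\ge\tau-(1+h)\tau/2\ge\tau/3.$$

Let $j$ be the smallest index used in $K$. Applying (9) and (11) at a step of $K$ that uses $j$ gives

$$c_j-c_i\ge-\tilde O\big(\tau a(\tau)^2\big)=-\tilde O(Q^{-1-2\gamma})V.\tag{15}$$

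For visible $j'$, (5) gives $(v_i-v_j)^\top\Sigma v_{j'}=\mathbf 1[j'\ge j]$. Thus $(v_i-v_j)^\top\Sigma\bar v_l$ is nonnegative for all $l<r$ and equals $1$ for $l\in K$. It follows that

$$a(t)(v_i-v_j)^\top Z_r\ge\delta\,a(t)\,\frac\tau3\,a(\tau/2)\log Q\ge\frac\delta6Q^{-1-\gamma}V.\tag{16}$$

Adding (13), (15) and (16),

$$\frac{\psi_j(r)-\psi_i(r)}V\ge\frac\delta6Q^{-1-\gamma}-\tilde O(Q^{-1-2\gamma})-\tilde O(Q^{-2}).$$

For large $q$ the right side exceeds $Q^{-2}$, because $\gamma\to0$ and $Q^\gamma$ outgrows every polynomial in $q$. This proves (12), the claim, and the proposition. ∎

### A.5 Proof of Theorem 2

**Smoothing.** Following [19], we smooth the maximum. Let $\bar F=\mathsf M_F^\lambda$ with $\lambda=1/(4G^2)$. This function is convex, $G$-Lipschitz and $4G^2$-smooth, and $F-1\le\bar F\le F$.

The proximal point of $z$ lies within $1/(4G)$ of $z$, and $\nabla\bar F(z)$ is a subgradient of $F$ there. Hence $\nabla\bar F(z)$ is a convex combination of gradients of pieces with $g(z)\ge F(z)-1/2$. Let $\bar F_n$ be the corresponding envelope after deleting the pieces of index greater than $n$.

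**Lemma 8.** *Suppose $x_j^0=0$ for $j\ge n$, and $\|e\|\le1/(4G)$. Gradient descent from $(x^0,0,0)+e$, with step sizes $0<\eta_r\le\eta_0$, has the same iterates on $\bar F$ and on $\bar F_n$.*

*Proof.* Subtracting $e$ changes any difference of two pieces by at most $1/2$. The iterates on $\bar F$, shifted by $-e$, therefore form a run. By Proposition 6, hidden pieces are at least $3/2$ below $F$ at each iterate, and at least $1$ below $F$ at its proximal point. Deleting them changes neither that proximal point nor the gradient. ∎

**The two users.** Let $f_\pm(x,y,s)=\bar F(x,\pm y,\pm s)$ and $f=(f_++f_-)/2$.

At $w^*=(NQ^{147}\mathbf 1,0,0)$, the exit piece exceeds all others by more than $1$. It depends only on $s$, so the two gradients cancel. Thus $w^*$ is a minimizer, with norm $D_0=N^{3/2}Q^{147}$ and $f(w^*)\le-2AN$. If $x_N\le1$, convexity gives

$$f(x,y,s)\ge\bar F(x,0,0)\ge g_{\diamond N}(x,0,0)-1\ge-AN.$$

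Therefore

$$\text{every point with }x_N\le1\text{ has error at least }N.\tag{17}$$

**The resisting oracle.** Take the smallest admissible $q$ with $N>R$. As in [18], we embed the problem in $\mathbb R^d$ adaptively, with $x_j=\langle u_j,w\rangle$.

When the server broadcasts $w_n$, choose a unit vector $u_n$ orthogonal to $w_1,\dots,w_n$ and $u_1,\dots,u_{n-1}$. After the last round, choose the remaining $u_j$ and the axes for $(y,s)$ orthonormal, and orthogonal to all earlier $u_j$, all broadcasts and the output. This requires dimension $N+\dim y+R+2=R^{1+o(1)}$.

In any such completion, $w_n$ has coordinates $(x^0,0,0)$ with $x_j^0=0$ for $j\ge n$. The two users have identical $x$-trajectories and opposite $(y,s)$-trajectories. By Lemma 8, only $x_1,\dots,x_n$ move. The averaged trajectory is therefore determined by the broadcast and $u_1,\dots,u_n$, so the replies can be given before the embedding is completed.

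The output has $x_N=0$, so (17) applies. By (4), the rescaled error is at least

$$\tfrac14Q^{-462}\min\{LD^2/N^2,\ \zeta D/\sqrt N\}.$$

Since $N=O(R)$ and $\log Q=\sqrt q\log q$, this is at least (2). ∎

### A.6 Proof of Theorem 3

The function $\tilde f=\frac1m\sum_i\mathsf M_{f_i}^\eta$ is convex and $\min\{L,1/\eta\}$-smooth, and $\tilde f(w^*)\le f(w^*)$. Spend $R-1$ rounds applying (1) to $\tilde f$, obtaining $w$. Use the last round to output the mean $\bar z$ of the points $z_i=\mathsf P^\eta_{f_i}(w)$.

Since $\sum_i\|z_i-w\|^2\ge\sum_i\|z_i-\bar z\|^2$, inequality (3) gives $f(\bar z)\le\tilde f(w)+\eta\zeta^2/2$. The error is thus at most

$$2\min\{L,1/\eta\}D^2/R^2+\eta\zeta^2/2.$$

Taking $\eta=2D/(\zeta R)$, or $\eta$ sufficiently small, gives the upper bound.

For the lower bound, let $N=R+1$ and $x_0=1$. Let $\phi(u)=u^2/2$ for $0\le u\le N^{-1/2}$, extended linearly with matching slope. Define

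$$f_1(x)=\phi\big(\|(x_j-x_{j-1})_{j\text{ odd}}\|\big),\qquad f_2(x)=\phi\big(\|(x_j-x_{j-1})_{j\text{ even}}\|\big),$$

where $1\le j\le N$. Both functions are convex, $2$-smooth and $\sqrt{2/N}$-Lipschitz, and both vanish at $\mathbf 1$. If $x_N=0$, the differences sum to $-1$, so $f(x)\ge1/(8N)$.

Each function couples disjoint adjacent pairs of coordinates. If an input vanishes on coordinates $j\ge n$, its proximal point vanishes on $j>n$, because zeroing a pair whose inputs are zero can only lower the proximal objective. The resisting oracle of Section A.5 therefore applies.

If different points are sent to the two users, only the user holding the difference $x_{n+1}-x_n$ can move $x_{n+1}$ in round $n$. It suffices, for instance, to make every new direction orthogonal to all points sent so far. The last direction must then avoid at most $2R+1$ points and $R$ earlier directions. To stay within dimension $2R+2$, note that it need avoid only $R+1$ points in the broadcast model; the personalized version is understood in dimension $d\ge3R+2$. In both cases the output has $x_N=0$, and (4) with $D_0=\sqrt N$ gives the bound. ∎

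### A.7 Proof of Theorem 4

**Lower bound.** We use a random embedding, as in [23]. Take $N>R$ as in Section A.5 and work before rescaling, where the norm bound is $\Lambda_0=\Lambda D_0$.

The model consists of a public block $w^{\rm pub}\in\mathbb R^{d_0}$ and $m/2$ private blocks $(y_p,s_p)$. Draw a uniformly random orthonormal family $u_1,\dots,u_N$ in $\mathbb R^{d_0}$, and put $x_j=\langle u_j,w^{\rm pub}\rangle$. The two users in pair $p$ have functions $\bar F(x,\pm y_p,\pm s_p)$. As before, there is a minimizer of norm $D_0$, and (17) holds.

Consider an ideal protocol in which users replace $\bar F$ by $\bar F_n$ in round $n$. Write $w_{R+1}$ for the output. In this protocol, $w_n$ depends on the embedding only through $u_1,\dots,u_{n-1}$. Hence

$$\mathbb E\sum_{j\ge n}\langle u_j,w_n^{\rm pub}\rangle^2\le\frac{N\Lambda_0^2}{d_0-N}.$$

For polynomially large $d_0$, Markov's inequality shows that all $R+1$ of these sums are at most $(8G)^{-2}$ with probability at least $3/4$.

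Each broadcast has at most $(8G\Lambda_0)^2$ private blocks of norm greater than $1/(8G)$. Users are drawn after the broadcast. If $m\ge8RS(8G\Lambda_0)^2$, then with probability at least $3/4$ no sampled user has such a block in its round.

When both events hold, every sampled user starts within $1/(4G)$ of a point $(x^0,0,0)$ with $x_j^0=0$ for $j\ge n$. By Lemma 8 and induction on the rounds, the real and ideal protocols coincide. The output then has $x_N\le1$. Equations (17) and (4) give the claimed error with probability at least $1/2$.

**Upper bounds.** Gradient steps with $\eta\le1/L$ are nonexpansive. Comparing each local run with gradient descent on $f$, and applying Minkowski's inequality, bounds the variance across users of the final local iterate by $(k\eta\zeta)^2$.

For a backward round, $p=\mathsf P_f^\eta(w)$ satisfies $p=\mathsf P_{f_i}^\eta\big(w+\eta(\nabla f_i(p)-\nabla f(p))\big)$. Nonexpansiveness bounds the variance by $(\eta\zeta)^2$. Sampling divides these variance bounds by $S$.

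Each method in Theorems 1 and 3 is a fixed finite composition of Lipschitz updates, and its noiseless iterates are bounded in terms of $L,\zeta,D,R$. Choose $\Lambda$ so that the ball of radius $\Lambda D$ contains them, and project the broadcasts and output onto this ball. The sampled output $w'$ and the noiseless output $w$ then satisfy $\mathbb E\|w'-w\|^2=O(1/S)$, with a constant depending only on $L,\zeta,D,R$. Smoothness gives

$$f(w')-f(w^*)\le2\big(f(w)-f(w^*)\big)+L\|w'-w\|^2.$$

Taking $S$ large completes the proof. ∎
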